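# The Capacity of Time-Varying Curvature: A Max-Flow Law for Over-Squashing at Continuous Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Neural Ricci Flow (GNRF) offers time-varying edge curvature as an alternative to graph rewiring. We determine how much information time-varying edge weights can move through a fixed graph, measuring information by the Jacobian singular values between two node sets that exceed a noise floor. For continuous-depth message passing with bounded message strength and bounded expansion rate, the optimal capacity is a maximum flow in which congestion pays a *logarithmic* toll. This holds on every connected graph and at every depth, width and precision, up to factors $1\pm\delta$ in capacity and precision and $O(1/\delta)$ in depth. Consequently, the depth needed to send order $N$ features across a bridge of length $\ell$ at unit strength is $\Theta(\ell\log(2+N/\ell))$, whereas static linear dynamics and layered networks need depth $\Omega(N)$. GNRF attains the law up to degree-dependent constants when it is linearized at a constant feature and its curvature weights are treated as free controls. The gain is in integration time, and we claim no saving in solver steps.

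## 1 Introduction

Graph neural networks (GNNs) learn by exchanging messages along edges. When many features must cross few edges, distant nodes lose their influence on each other, a failure known as over-squashing (Alon & Yahav, 2021). It has been linked to negative edge curvature, and the usual remedy is to rewire the graph (Topping et al., 2022; Nguyen et al., 2023).

Models based on differential equations (Chamberlain et al., 2021; Gravina et al., 2023) suggest another remedy. In Graph Neural Ricci Flow (GNRF), Chen et al. (2025) keep the graph fixed and let curvature-dependent edge weights change with time. They present this as an alternative to rewiring, and they speculate that continuous depth helps a network gather information from the whole graph. Their theorems concern curvature decay and Dirichlet energy, and leave the underlying question open: *how much information can time-varying weights move through a bottleneck?*

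Existing tools do not answer it. Bounds on individual Jacobian entries do not see features competing for an edge. Counting arguments do see this competition, but they need finitely many layers. In continuous time, a single node can relay a Jacobian of arbitrarily large rank.

We show that the right quantity is attenuation. An edge that is opened for a short time $\tau$ passes an amplitude of about $\tau$. Hence $c$ features can share a node during a depth $T$ if each gives up about $\ln(c/T)$ nats of precision. Our main result says that this time-sharing is essentially optimal on every graph, even against wide nonlinear networks.

Our contributions are the following.

1. We characterize the optimal Jacobian capacity of continuous-depth message passing with bounded message strength and expansion rate. It is a maximum flow with logarithmic tolls, up to the factors stated in Theorems 1 and 2.
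2. We deduce the depth needed to cross any bottleneck, up to constant factors in the depth and in the number of features. It can be exponentially smaller than for static linear or layered networks (Corollary 3 and Proposition 4).
3. We attain these bounds, up to degree-dependent constants, with GNRF under freely prescribed weights. We also attain the depth bound in expectation with one random network that does not know the task (Theorems 5 and 6). With three channels, any linear aggregation with bounded coefficients can be performed exactly in depth $O(D\log n)$, where $D$ is the diameter (Proposition 7).

These results concern the exact differential equation and what its weights can express. They do not assert that training, or a fixed curvature formula, finds the optimal weights.

## 2 Preliminaries

**Notations.** Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph with $n\ge2$ nodes, diameter $D$ and maximum degree $\Delta$. Node $v$ carries a feature $h_v(t)\in\mathbb R^m$, and $H(t)$ collects all features. Throughout, $A$ and $B$ are disjoint nonempty node sets. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_*$ for the nuclear norm, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. A matrix of $m\times m$ blocks is *local* if its $(v,u)$ block vanishes unless $u=v$ or $u\sim v$.

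**Continuous-depth message passing.** We consider equations $\partial_th_v=\psi_v(t,H)$ on $[0,T]$, where $\psi_v$ depends only on $t$ and on the features of $v$ and its neighbors. The field is $C^1$ in $H$ and piecewise continuous in $t$. We call $T$ the *depth* and $m$ the *width*. Along a trajectory, the Jacobian $J(t)=\partial H(t)/\partial H(0)$ solves $\partial_tJ=L(t)J$ with $L(t)$ local. For $\mu\ge0$, the network is **$\mu$-admissible** along this trajectory if at all times

$$L=L^{\rm self}+K,\qquad L^{\rm self}\text{ block diagonal},\qquad \|K\|\le1,\qquad \tfrac12(L+L^\top)\preceq\mu I. \tag{1}$$

The bound on the message part $K$ fixes the unit of time, and $\mu$ bounds the expansion rate. Every 1-Lipschitz field is 1-admissible. The case $\mu=0$ is that of nonexpansive networks, such as linear diffusion with symmetric positive weights.

**Graph Neural Ricci Flow.** The model of Chen et al. (2025) evolves unit vectors by

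$$\partial_th_v=-\sum_{u\sim v}\kappa'_{vu}(t)\,\big[h_u-\cos(h_u,h_v)\,h_v\big]. \tag{2}$$

The signed weights $\kappa'_{vu}(t)$ are produced by an auxiliary network and need not be symmetric. We treat them as prescribed functions of time. If they are instead computed from the neighborhoods of $u$ and $v$, the field is local on the square of $\mathcal G$, and our upper bound applies to that graph.

**Capacity.** Let $J_{BA}=\partial H_B(T)/\partial H_A(0)$. At *precision* $\Gamma\ge0$, the capacity per channel is

$$\mathrm{Cap}_\Gamma=\frac1m\sum_i\big(\Gamma+\ln\sigma_i(J_{BA})\big)_+ . \tag{3}$$

Each summand differs by at most $\frac12\ln2$ from $\frac12\ln(1+e^{2\Gamma}\sigma_i^2)$. That is the mutual information carried by one singular direction for a standard Gaussian input and Gaussian noise of size $e^{-\Gamma}$. We say that a network **transmits $k$ features** if at least $km$ singular values of $J_{BA}$ are at least 1.

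**Flows.** A *flow* $f$ puts nonnegative weights $f_P$ on the simple paths from $A$ to $B$. Total weight at most 1 may start at each node of $A$, and at most 1 may end at each node of $B$. The value of $f$ is $|f|=\sum_Pf_P$. Its loads are

$$f_e=\sum_{P\ni e}f_P,\qquad c_v=\sum_{e\ni v}f_e,\qquad c_{uv}=\max(c_u,c_v).$$

## 3 The Capacity of Continuous Depth

Let every unit of flow earn $\Gamma$ and pay a toll on each edge it uses. The best profit is

$$F(T,\Gamma)=\max_f\Big\{\Gamma|f|-\sum_{e\in\mathcal E}f_e\,\ln\frac{\Gamma+\max(T,c_e)}{T}\Big\}. \tag{4}$$

An edge with $c_e\le T$ charges $\ln(1+\Gamma/T)$, which makes paths longer than $T+\Gamma$ unprofitable. A heavily loaded edge charges about $\ln(c_e/T)$. Write $\Gamma_\mu=\Gamma+\mu T$.

> **Theorem 1.** *Let $T>0$, $\Gamma,\mu\ge0$ and $0<\delta\le1$. Every $\mu$-admissible network, of any width, satisfies*
> $$\mathrm{Cap}_\Gamma\le F\big(32T/\delta,\ (1+\delta)\Gamma_\mu\big).$$

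> **Theorem 2.** *For the same parameters and any width, there is a $\mu$-admissible network*
> $$\partial_th_v=\mu h_v+\sum_{u\sim v}a_{vu}(t)h_u, \tag{5}$$
> *with piecewise constant scalar weights $a_{vu}=-a_{uv}\in[-1,1]$, such that*
> $$\mathrm{Cap}_\Gamma\ge(1-\delta)\,F\big(\delta T/500,\ \Gamma_\mu\big).$$

The constants do not depend on the graph, its degrees or the width. Up to the stated factors, nonlinearity and channel mixing add nothing to scalar time-varying weights. Expansion acts exactly like $\mu T$ extra nats of precision.

The idea behind Theorem 1 is as follows. An equilibrium flow for the tolls defines a potential that rises from $A$ to $B$. We rescale features by the exponential of this potential. The generator then changes by a small operator plus one low-rank term for each congested node. Low-rank terms can enlarge a single direction a great deal, but their effect on high-dimensional volumes is paid for by the tolls.

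### 3.1 The Depth of a Bottleneck

For $0<k\le\min(|A|,|B|)$, define

$$\Lambda_k=\min\Big\{T:\ \text{some flow of value }k\text{ has }\ \frac1k\sum_ef_e\ln\Big(2+\frac{c_e}T\Big)\le T\Big\}. \tag{6}$$

Scaling flows shows that $\Lambda_k$ is nondecreasing in $k$. Also $\Lambda_k\ge\ln2$.

> **Corollary 3.** *(i) If a 1-admissible network transmits $k$ features at depth $T$, then $T\ge\Lambda_{k/2}/180$.*
>
> *(ii) For each integer $s\ge0$ there is a constant $C_s$ with the following property. At every depth $T\ge C_s\Lambda_k$, some 1-admissible network of the form (5) transmits $k/4$ features, and its weights and their first $s$ time derivatives are bounded by 1.*

So the depth of a bottleneck is the sum of the logarithms of the congestions along a typical path. By part (ii), abrupt switching is not needed to reach it.

### 3.2 Static Weights and Discrete Layers

Let $R(d)$ be the largest value of a flow whose paths have at most $d$ edges and whose loads satisfy $c_v\le2d$.

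> **Proposition 4.** *A message-passing network with $d$ layers and width $m$ has $\operatorname{rank}J_{BA}\le mR(d)$. If a continuous-depth network has a time-independent $L$ with $\|L\|\le1$, then at most $mR(\lceil eT+\Gamma\rceil)$ singular values of $J_{BA}$ are at least $e^{-\Gamma}$.*

The second statement covers linear diffusion with any precomputed reweighting, including reweighting by curvature. In both cases congestion is a hard constraint. Time variation turns this constraint into a logarithmic toll. The first statement also applies to the explicit Euler discretization of our constructions, so their small depth does not give a small number of Euler steps.

## 4 Attaining the Capacity

### 4.1 GNRF with Prescribed Curvature

Equation (2) has no self-term, and its features have fixed norm. It can nevertheless amplify perturbations, because positive weights push neighbors apart. In the next theorem the Jacobian acts on the tangent spaces of the sphere, and (3) is normalized by their dimension $m-1$.

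> **Theorem 5.** *Let $m\ge2$, $T>0$, $\Gamma\ge0$ and $0<\delta\le1$. There are piecewise constant weights $\kappa'_{vu}(t)\in\{-1,0,1\}$ with $\sum_u|\kappa'_{vu}(t)|\le1$ such that GNRF, linearized at any constant feature, satisfies*
> $$\mathrm{Cap}_\Gamma\ge(1-\delta)\,F\big(\delta T/1000,\ \Gamma+T/2\big).$$

For any prescribed weights with $\sum_u|\kappa'_{vu}|\le1$, the generator of (2) has norm $O(\sqrt\Delta)$, since its block norms have row sums $O(1)$ and column sums $O(\Delta)$. After rescaling time, Theorem 1 therefore shows that Theorem 5 is optimal up to factors depending only on $\Delta$.

### 4.2 Removing the Schedule

The weights above are designed for the sets $A$ and $B$. This can be avoided. Let features be complex numbers, which is width two. A *dyadic interval* has the form $[j2^i,(j+1)2^i)$ with integers $i$ and $j\ge0$. For each ordered adjacent pair $(v,u)$ and each dyadic interval $I$ with $1/n\le|I|\le2$, draw an independent uniform point $\xi_{vu,I}$ on the unit circle. Set

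$$\partial_th_v=h_v+\sum_{u\sim v}\Big(\frac1{4\Delta}\sum_{I\ni t}|I|\,\xi_{vu,I}\Big)h_u. \tag{7}$$

Each edge weight has modulus at most $1/\Delta$, so this network is 2-admissible.

> **Theorem 6.** *There is an absolute constant $C$ such that, for all $A,B,k$ and all $T\ge C\ln(2\Delta)\Lambda_k$, the complex matrix $J_{BA}$ of (7) has in expectation at least $k/8$ singular values above 1.*

### 4.3 Replacing Rewiring Exactly

Capacity measures how much arrives at $B$, but not where it arrives. At a cost depending on the diameter, we can prescribe the whole map.

> **Proposition 7.** *Let $M$ be any $n\times n$ matrix with entries in $[-1,1]$. There is a linear network on $\mathcal G$ with three channels $(x,z,y)$, $\|L(t)\|\le1$ and depth at most $2D+3+2(D+2)\ln n$ that maps every input $(x,0,0)$ to $(x,0,Mx)$.*

Here $M$ may be the aggregation matrix of any rewired graph, or any fixed attention matrix.

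## 5 Examples

We evaluate the bounds on three families. The depths in Table 1 refer to transmitting a fixed fraction of $N=|A|=|B|$ features. The fraction is at most $1/4$, as in Corollary 3.

| Graph | Time-varying weights | Static linear or layered |
|---|---|---|
| Bridge of length $\ell$ | $\Theta(\ell\log(2+N/\ell))$ | $\Omega(N)$ |
| Binary tree, between its two halves | $\Theta(\log^2N)$ | $\Omega(N)$ |
| Any graph of diameter $D$ | $O(D\log(2+N/D))$ | can be $\Omega(N)$ |

Table 1: Depths given by Corollary 3 and Proposition 4.

**Bridges.** Attach $A$ and $B$ as leaves to the two ends of a path, so that every route from $A$ to $B$ has $\ell\ge2$ edges. A flow of value $k$ has $c_e=2k$ on every edge it uses. Hence $\Lambda_k$ solves $\ell\ln(2+2k/T)=T$, which gives $\Lambda_k=\Theta(\ell\ln(2+k/\ell))$. In contrast, $R(d)\le d$. Taking $M$ to match $A$ with $B$ shows that the depth in Proposition 7 is optimal in the worst case, up to a constant, when $2\le D\le n^{0.99}$.

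The separation does not rely on amplification. Fix $\ell$ and $T$, take $\mu=0$, and let $\Gamma\to\infty$ with $N$ sufficiently large. Optimizing (4) over $k$ gives $F=\exp((1+o(1))\Gamma/\ell)$. By Theorems 1 and 2, the optimal nonexpansive capacity has the same form. By Proposition 4, static linear dynamics with $\|L\|\le1$ have capacity only $O(\Gamma^2)$.

**Binary trees.** Let $A$ and $B$ be the leaves of the two halves of a complete binary tree. On the side of $A$, the $2^j$ edges at level $j$ together carry the whole flow $k$. The function $x\ln(2+x/T)$ is convex, so the average toll in (6) is at least $\sum_{j=0}^{\log_2N}\ln(2+k2^{-j}/T)$. For $k=\Omega(N)$ and $T\le\log^2N$, this is $\Omega(\log^2N)$. The next paragraph gives the matching upper bound. The root has load $2k$, so again $R(d)\le d$.

**General graphs.** Pair sources with targets and use shortest paths. Lengths are at most $D$ and loads at most $2k$, so $\Lambda_k=O(D\ln(2+k/D))$. The bridge is therefore the worst bottleneck of a given diameter.

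## 6 Conclusion

Time-varying edge weights overcome bottlenecks in a sense in which static linear dynamics cannot. Within the class (1), the best Jacobian capacity is a maximum flow with logarithmic congestion tolls, up to the factors in Theorems 1 and 2. This supports the proposal of Chen et al. (2025) at the level of expressive power, and it identifies the price. Each crossing of a congested node consumes precision or amplification, and the weights must vary on a time scale inverse to the congestion.

## References

- Alon, U. and Yahav, E. On the bottleneck of graph neural networks and its practical implications. ICLR, 2021.
- Avestimehr, A. S., Diggavi, S. and Tse, D. Wireless network information flow: a deterministic approach. *IEEE Trans. Inf. Theory* 57, 2011.
- Banerjee, P. K. et al. Oversquashing in GNNs through the lens of information contraction and graph expansion. Allerton, 2022.
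- Bapat, A., Childs, A., Gorshkov, A. and Schoute, E. Advantages and limitations of quantum routing. *PRX Quantum* 4, 2023.
- Bennett, C. H. Logical reversibility of computation. *IBM J. Res. Dev.* 17, 1973.
- Black, M., Wan, Z., Nayyeri, A. and Wang, Y. Understanding oversquashing in GNNs through the lens of effective resistance. ICML, 2023.
- Boas, R. P. *Entire Functions*. Academic Press, 1954.
- Chamberlain, B. et al. GRAND: Graph neural diffusion. ICML, 2021.
- Chen, J., Deng, B., Wang, Z., Chen, C. and Zheng, Z. Graph Neural Ricci Flow: Evolving feature from a curvature perspective. ICLR, 2025.
- Combes, J. M. and Thomas, L. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Commun. Math. Phys.* 34, 1973.
- Devulapalli, D. et al. Quantum routing and entanglement dynamics through bottlenecks. arXiv:2505.16948, 2025.
- Di Giovanni, F. et al. On over-squashing in message passing neural networks: The impact of width, depth, and topology. ICML, 2023.
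- Ford, L. R. and Fulkerson, D. R. Constructing maximal dynamic flows from static flows. *Oper. Res.* 6, 1958.
- Gravina, A., Bacciu, D. and Gallicchio, C. Anti-symmetric DGN: a stable architecture for deep graph networks. ICLR, 2023.
- Li, A. et al. The fundamental advantages of temporal networks. *Science* 358, 2017.
- Lieb, E. H. and Robinson, D. W. The finite group velocity of quantum spin systems. *Commun. Math. Phys.* 28, 1972.
- Lindström, B. On the vector representations of induced matroids. *Bull. London Math. Soc.* 5, 1973.
- Loukas, A. What graph neural networks cannot learn: depth vs width. ICLR, 2020.
- Nguyen, K. et al. Revisiting over-smoothing and over-squashing using Ollivier-Ricci curvature. ICML, 2023.
- Ribeiro, A. et al. Mitigating over-squashing without rewiring: A sheaf effective resistance perspective. arXiv:2610.04157, 2026.
- Topping, J. et al. Understanding over-squashing and bottlenecks on graphs via curvature. ICLR, 2022.
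- Wardrop, J. G. Some theoretical aspects of road traffic research. *Proc. Inst. Civil Eng.* 1, 1952.

## A Related Work

### A.1 Over-Squashing

Topping et al. (2022), Black et al. (2023) and Di Giovanni et al. (2023) bound the sensitivity of one node to another using curvature, effective resistance and commute time. Ribeiro et al. (2026) use a sheaf version of resistance to avoid rewiring. Loukas (2020) and Banerjee et al. (2022) limit layered networks through communication and information contraction. Proposition 4 is a routine cut argument of this kind. We know of no earlier two-sided bound on the joint transmission of many features at continuous depth.

### A.2 Routing and Control in Continuous Time

Lieb & Robinson (1972) bound the speed at which a single perturbation spreads. The closest results on congestion come from Hamiltonian routing (Bapat et al., 2023). Devulapalli et al. (2025) show that free particles on a star with $N$ leaves can be routed in optimal time $\Theta(\sqrt N)$ when each coupling is bounded by 1. They also give lower bounds for other vertex bottlenecks. Their setting is lossless and unitary, while our logarithmic tolls arise from allowing attenuation or expansion. Li et al. (2017) show that temporal networks can need far less control energy than static ones.

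### A.3 Sources of the Techniques

Formula (4) is modeled on maximum flows over time (Ford & Fulkerson, 1958). Max-flow theorems for Gaussian relay networks in discrete time are due to Avestimehr et al. (2011). Our upper bound combines the exponential weights of Combes & Thomas (1973), Liouville's formula for volumes, and a traffic equilibrium in the sense of Wardrop (1952). The constructions use the determinant expansion of Lindström (1973) and the uncomputation idea of Bennett (1973).

## B Proof

Write $\mathrm{vol}_r(M)=\sigma_1(M)\cdots\sigma_r(M)$, the norm of the $r$-th exterior power of $M$. It is submultiplicative and does not increase on passing to a submatrix. By (3),

$$m\,\mathrm{Cap}_\Gamma=\max_{r\ge0}\big(r\Gamma+\ln\mathrm{vol}_r(J_{BA})\big). \tag{8}$$

In particular, if $J=Q\otimes I_m$, and $A'\subseteq A$ and $B'\subseteq B$ both have size $k'$, then

$$\mathrm{Cap}_\Gamma\ge k'\Gamma+\ln|\det Q_{B'A'}|. \tag{9}$$

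**Lemma B.1.** *Let $K$ be local with $\|K\|\le1$. Let $\lambda_v\ge\lambda_0\ge1$, and suppose that $|\phi_u-\phi_v|\le\ln\max(\lambda_u,\lambda_v)$ on every edge. Put $\Phi=\mathrm{diag}(\phi_vI_m)$ and $U=\{v:\lambda_v>\lambda_0\}$. Then $e^\Phi Ke^{-\Phi}-K=X+Y$ with*

$$\|X\|\le\lambda_0-1,\qquad\|Y\|_*\le2m\sum_{v\in U}(\lambda_v-1).$$

*Proof.* Let $K'$ be $K$ with the rows and columns of $U$ set to zero, and put $X=e^\Phi K'e^{-\Phi}-K'$. For unit vectors $x,y$, consider

$$g(z)=y^\top e^{iz\Phi}K'e^{-iz\Phi}x .$$

This is a finite sum of exponentials with real frequencies in $[-\ln\lambda_0,\ln\lambda_0]$, and $|g|\le1$ on the real line. Bernstein's inequality (Boas, 1954, Chapter 11) gives $|g^{(j)}(0)|\le(\ln\lambda_0)^j$. Summing the Taylor series gives $|y^\top Xx|=|g(-i)-g(0)|\le\lambda_0-1$.

The remainder $Y$ is supported on edges that meet $U$. Assign each such edge to an endpoint with the larger $\lambda$, which lies in $U$. The part of block row $v$ assigned to $v$ is block row $v$ of $K$ times a diagonal matrix. The entries of that matrix are $0$ or $e^{\phi_v-\phi_u}-1$, so they have modulus at most $\lambda_v-1$. This part therefore has rank at most $m$ and norm at most $\lambda_v-1$. The same holds for block column $v$. Summing over $U$ proves the bound. $\square$

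**Lemma B.2.** *Let $T_0,\Gamma>0$ and $0<\delta\le1$. There are sets $A'\subseteq A$ and $B'\subseteq B$ of equal size $k'$, and* gates *$(u_i,v_i,I_i,y_i)$ for $i=1,\dots,\nu$, listed by starting time. Here $u_i\sim v_i$, the interval $I_i\subseteq[0,500T_0/\delta]$ is dyadic, and the following hold.*

1. *Gates that share a node have disjoint intervals.*
2. *$2y_i\le|I_i|\le2$ and $\dfrac{T_0}{\Gamma+\max(T_0,n)}\le y_i\le\dfrac{T_0}{\Gamma+T_0}$.*
3. *$k'\Gamma+\sum_i\ln y_i\ge(1-\delta)F(T_0,\Gamma)$.*
4. *If each $n\times n$ matrix $Q_i$ equals the identity outside its $\{u_i,v_i\}$ block, then*
$$|\det(Q_\nu\cdots Q_1)_{B'A'}|=\prod_i|(Q_i)_{v_iu_i}|.$$

*Proof.* Write $F=F(T_0,\Gamma)$. If $F=0$, take $k'=\nu=0$. Otherwise fix an optimal flow $f$, its loads $c_v\le2|f|\le n$, and

$$y_e=\frac{T_0}{\Gamma+\max(T_0,c_e)}<1 .$$

From now on a crossing of $e$ has the fixed positive cost $\ln(1/y_e)$, and each delivered unit earns $\Gamma$. Discard the paths of cost at least $\Gamma$. The profit remains at least $F$. Every remaining path has fewer than $\Gamma/\ln(1+\Gamma/T_0)\le T_0+\Gamma$ edges, and in particular $T_0+\Gamma>1$.

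*Step 1: a clock at each node.* Let $p_v$ be the least integer power of two that is at least $T_0/\max(T_0,\Gamma,c_v)$. Then

$$p_v\le1,\qquad c_vp_v\le2T_0,\qquad p_v\le\frac{4T_0}{T_0+\Gamma}<4T_0,\qquad \min(p_u,p_v)\ge y_{uv}.$$

Slot $j$ of node $v$ is the interval $[jp_v,(j+1)p_v)$.

Build a directed network with a vertex $(v,j)$ of capacity one for each slot contained in $[0,10T_0]$. For $u\sim v$, add an arc from $(u,j)$ to $(v,j')$ if slot $j+1$ of $u$ meets slot $j'$ of $v$. The intersection is a dyadic interval of length $\min(p_u,p_v)$, which we call the interval of the arc. The arc costs $\ln(1/y_{uv})$. The end time of the slot increases along every arc, so the network is acyclic. Each $a\in A$ may supply one unit in total to its slots, and each $b\in B$ may absorb one unit in total from its slots.

We route $f$ fractionally. For a path $w_0,\dots,w_r$, draw $t_0$ uniformly from $[0,2T_0)$ and put $t_{i+1}=t_i+p_{w_i}$. Visit the slot of $w_i$ that contains $t_i$. Consecutive visits are joined by arcs. Also $t_r<6T_0$, so all these slots lie in $[0,10T_0]$. The load on any vertex $(v,j)$ is at most $c_vp_v/(2T_0)\le1$.

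By integrality of minimum-cost flows, there are vertex-disjoint routes with distinct sources, distinct targets and total profit at least $F$. Call their arcs gates. A route through $(v,j)$ that both enters and leaves $v$ does so in slots $j$ and $j+1$ respectively. Two facts follow:

- Each slot of a node contains at most one incoming gate and at most one outgoing gate.
- At any time, at most two routes lie between an arrival at $v$ and the next departure from $v$.

*Step 2: separating the gates.* By the first fact, a gate overlaps at most one other gate at each of its endpoints. Process the gates in order of increasing length, and shrink each to one of its four quarters. An interval chosen earlier is dyadic and no longer than a quarter of the current gate, so it meets at most one of those quarters. Hence a quarter that avoids both conflicts is always available. Afterwards, gates that share a node are disjoint, and both facts still hold.

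*Step 3: one token per node.* Let $\Theta<20T_0$ be the least power of two that is at least $10T_0$. Repeat the gate list $r=\lceil2/\delta\rceil$ times with period $\Theta$. Order all gates by starting time, and let $\nu_0$ be their number.

Form a layered network on $\mathcal V\times\{0,\dots,\nu_0\}$ with vertex capacities one. It has free arcs $(v,i-1)\to(v,i)$ for all $v$. If gate $i$ goes from $u$ to $v$, it also has the arc $(u,i-1)\to(v,i)$, with the cost of that gate. The sources are $A\times\{0\}$ and the targets are $B\times\{\nu_0\}$.

For each route of Step 1 and each of the $r$ repetitions, send weight $1/(r+2)$. This weight waits at its source, follows the route during that repetition, and then waits at its target. Since $A$ and $B$ are disjoint, the waiting weight at any vertex is at most $r/(r+2)$. By the second fact, the remaining weight is at most $2/(r+2)$. The flow is therefore feasible, with profit at least $rF/(r+2)\ge(1-\delta)F$.

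Integrality now gives sets $A'=S_0,S_1,\dots,S_{\nu_0}=B'$ of a common size $k'$ with at least this profit. At step $i$, either the set is unchanged, or one token moves across gate $i$ to an empty endpoint. Call any such sequence an *occupation sequence*. From now on allow moves in either direction, at the same cost.

*Step 4: uniqueness.* Choose a cheapest occupation sequence from $A'$ to $B'$. Keep only the gates at which it moves, oriented in the direction of the move. Costs are positive, so every occupation sequence from $A'$ to $B'$ on the retained gates must move at every gate. A move determines the next set, so this sequence is unique.

A minor $\det(Q_i)_{S'S}$ vanishes unless $S'=S$ or $S'$ arises from $S$ by a move across gate $i$. For a move from $u_i$ to $v_i$, it equals $\pm(Q_i)_{v_iu_i}$. The Cauchy–Binet expansion therefore has a single term, which proves property 4.

Finally, multiply all times by 8. A gate on $uv$ now has length $2\min(p_u,p_v)\in[2y_{uv},2]$. The total time is $8r\Theta\le480T_0/\delta$. Taking $y_i=y_{u_iv_i}$ gives properties 1–3. $\square$

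By property 1, gates that overlap in time act on disjoint nodes and commute. So a linear system that couples $u_i$ and $v_i$ during $I_i$, and does nothing else, has propagator $Q_\nu\cdots Q_1$ with $Q_i$ as in property 4.

### B.1 Proof of Theorem 1

Put

$$\Gamma'=(1+\delta)\Gamma_\mu,\qquad \hat T=32T/\delta,\qquad \gamma=\Gamma'/\hat T,\qquad \lambda_0=1+4\gamma .$$

For a flow $f$, let $\lambda_v=\max(\lambda_0,4c_v/\hat T)$ and $\lambda_{uv}=\max(\lambda_u,\lambda_v)$. Give each edge $e$ the length $\ln\lambda_e$.

**An equilibrium and its potential.** The flows form a compact convex polytope, and the lengths depend continuously on $f$. By Kakutani's fixed point theorem, some flow $f$ maximizes the linear profit $\sum_Pg_P(\Gamma'-\mathrm{length}(P))$ over all flows $g$, where the lengths are those of $f$ itself. Fix this $f$. Its profit is

$$\Omega=\Gamma'|f|-\sum_ef_e\ln\lambda_e .$$

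Let $\rho$ be the shortest-path distance for these lengths. Linear programming duality gives numbers $\alpha_v\ge0$, for $v\in A\cup B$, such that

$$\sum_v\alpha_v=\Omega,\qquad\alpha_a+\alpha_b\ge\Gamma'-\rho(a,b)\quad(a\in A,\ b\in B).$$

Define $\phi_v=\min_{a\in A}(\alpha_a+\rho(a,v))$. Then

$$\phi_a\le\alpha_a,\qquad\phi_b\ge\Gamma'-\alpha_b,\qquad|\phi_u-\phi_v|\le\ln\lambda_{uv}\quad(u\sim v). \tag{10}$$

**Volume growth.** The matrix $\tilde J=e^\Phi Je^{-\Phi}$ has generator $\tilde L=e^\Phi Le^{-\Phi}$. Since $L^{\rm self}$ commutes with $\Phi$, Lemma B.1 gives

$$\tilde L=L+X+Y,\qquad \|X\|\le4\gamma,\qquad \|Y\|_*\le m\beta,\qquad\text{where }\beta=2\sum_{v\in U}(\lambda_v-1).$$

Let $Z_0$ have $r$ orthonormal columns, put $Z=\tilde JZ_0$, and let $\Pi$ be the orthogonal projection onto the range of $Z$. By (1),

$$\frac{d}{dt}\,\frac12\ln\det(Z^\top Z)=\operatorname{tr}(\Pi\tilde L)\le r(\mu+4\gamma)+m\beta .$$

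Integrating and maximizing over $Z_0$ gives $\ln\mathrm{vol}_r(\tilde J(T))\le r(\mu+4\gamma)T+mT\beta$.

Now $J_{BA}=e^{-\Phi_B}\tilde J_{BA}e^{\Phi_A}$. By (10) and $\alpha\ge0$,

$$\ln\mathrm{vol}_r(e^{\Phi_A})\le m\sum_{a\in A}\alpha_a,\qquad\ln\mathrm{vol}_r(e^{-\Phi_B})\le-r\Gamma'+m\sum_{b\in B}\alpha_b .$$

Also $4\gamma T=\delta\Gamma'/8\le\delta\Gamma_\mu$, so $\Gamma+(\mu+4\gamma)T\le\Gamma'$. Substituting these bounds into (8) yields

$$\mathrm{Cap}_\Gamma\le\Omega+T\beta. \tag{11}$$

**Absorbing the low-rank term.** For $v\in U$ we have $\lambda_v-1=(4c_v/\hat T)(1-1/\lambda_v)$. Hence

$$T\beta\le\frac14\sum_vc_v\Big(1-\frac1{\lambda_v}\Big)\le\frac12\sum_ef_e\Big(1-\frac1{\lambda_e}\Big). \tag{12}$$

On the other hand, $\gamma\le(\lambda_e-1)/4$ and $\max(1,c_e/\hat T)\le1+(\lambda_e-1)/4$. Therefore

$$\ln\frac{\Gamma'+\max(\hat T,c_e)}{\hat T}\le\ln\frac{1+\lambda_e}2\le\ln\lambda_e-\frac12\Big(1-\frac1{\lambda_e}\Big). \tag{13}$$

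Combining (11)–(13),

$$\mathrm{Cap}_\Gamma\le\Gamma'|f|-\sum_ef_e\ln\frac{\Gamma'+\max(\hat T,c_e)}{\hat T}\le F(\hat T,\Gamma').\qquad\square$$

### B.2 Proof of Theorem 2

If $\Gamma_\mu=0$, then $F=0$ and there is nothing to prove. Otherwise apply Lemma B.2 with $T_0=\delta T/500$ and precision $\Gamma_\mu$. During $I_i$, set

$$a_{v_iu_i}=-a_{u_iv_i}=\frac{\pi y_i}{2|I_i|}\le1,$$

and let all other weights vanish. At each time the active edges form a matching, so $K$ is skew-symmetric with $\|K\|\le1$. The network is therefore $\mu$-admissible.

Gate $i$ is a rotation with $(Q_i)_{v_iu_i}=\sin(\pi y_i/2)\ge y_i$, and $J=e^{\mu T}(Q_\nu\cdots Q_1)\otimes I_m$. By (9) and properties 3 and 4,

$$\mathrm{Cap}_\Gamma\ge k'\Gamma_\mu+\sum_i\ln y_i\ge(1-\delta)F(T_0,\Gamma_\mu).\qquad\square$$

### B.3 Proof of Corollary 3

**(i)** The hypothesis gives $\mathrm{Cap}_{5T}\ge5kT$. Apply Theorem 1 with $\mu=1$, $\Gamma=5T$ and $\delta=1/5$. We obtain a flow such that, with $x_e=c_e/(160T)$,

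$$7.2\,T|f|-\sum_ef_e\ln\big(0.045+\max(1,x_e)\big)\ge5kT .$$

Thus $|f|\ge k/2$, and the sum is at most $7.2\,T|f|$. For all $x\ge0$ we have $\ln(2+x)\le25\ln(0.045+\max(1,x))$. Hence $\sum_ef_e\ln(2+x_e)\le180\,T|f|$, and $\Lambda_{k/2}\le\Lambda_{|f|}\le180\,T$.

**(ii)** Write $\Lambda=\Lambda_k$. The flow in (6) shows that $F(4\Lambda,4\Lambda)\ge3k\Lambda$. Apply Lemma B.2 with $T_0=\Gamma=4\Lambda$ and $\delta=1/3$. It gives gates in $[0,6000\Lambda]$ with

$$k'\ge\frac k2,\qquad\frac1{n+1}\le y_i\le\frac12,\qquad\sum_i\ln\frac1{y_i}\le4k'\Lambda. \tag{14}$$

Fix a smooth bump $\chi\ge0$ supported in $(0,1)$ with integral 1. On $I_i=[t_i,t_i+|I_i|)$, use the antisymmetric weight

$$\eta_s|I_i|^s\,\chi\big((t-t_i)/|I_i|\big).$$

Choose $\eta_s>0$, depending only on $s$, so that this weight, its first $s$ derivatives and its integral are at most 1. The rotation angle is $\eta_s|I_i|^{s+1}$, and its sine is at least $\eta_sy_i^{s+1}$. Since $y_i\le1/2$, this is at least $y_i^{b_s}$ for a constant $b_s$.

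The orthogonal matrix $Q=Q_\nu\cdots Q_1$ then satisfies $\ln|\det Q_{B'A'}|\ge-4b_sk'\Lambda$. All singular values of $Q_{B'A'}$ are at most 1, so at least $k'/2\ge k/4$ of them are at least $e^{-8b_s\Lambda}$. With $\mu=1$ we have $J=e^TQ\otimes I_m$. So $C_s=\max(6000,8b_s)$ suffices. $\square$

### B.4 Proof of Proposition 4

Consider a product of $d$ local matrices. Form the layered graph on $\mathcal V\times\{0,\dots,d\}$ that joins $(u,i-1)$ to $(v,i)$ when $u=v$ or $u\sim v$. By Menger's theorem, for some $q$ there are $q$ disjoint paths from $A\times\{0\}$ to $B\times\{d\}$, and $q$ vertices that meet every such path.

Expand the $(B,A)$ block of the product as a sum over layered paths. Group the terms by the first of these $q$ vertices that the path visits. Each group has rank at most $m$, so the block has rank at most $mq$. Projecting the disjoint paths to $\mathcal G$ and erasing loops gives a flow of value $q$, with lengths at most $d$ and loads at most $2d$. Hence $q\le R(d)$. This proves the first claim.

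For constant $L$, let $d=\lceil eT+\Gamma\rceil$ and let $p$ be the Taylor polynomial of degree $d$ of $z\mapsto e^{Tz}$. Then

$$\|e^{TL}-p(L)\|\le\sum_{j>d}\frac{T^j}{j!}\le e^{eT-d-1}<e^{-\Gamma}.$$

Factoring $p$ over $\mathbb C$ writes $p(L)$ as a product of $d$ local matrices. So $J_{BA}$ lies at distance less than $e^{-\Gamma}$ from a matrix of rank at most $mR(d)$, which proves the second claim. $\square$

### B.5 Proof of Theorem 5

A constant feature is stationary for (2). For tangent perturbations $x_v$, the cosines change only at second order. On each tangent channel, the linearization is therefore

$$\partial_tx_v=-\sum_{u\sim v}\kappa'_{vu}(t)(x_u-x_v).$$

Apply Lemma B.2 with $T_0=\delta T/1000$ and precision $\Gamma+T/2$. This precision is at least $T_0$, so $y_i\le1/2$.

During $[0,T/2)$, let each $a\in A'$ choose one neighbor $u$ and set $\kappa'_{au}=1$. All other weights vanish. The generator has zero rows outside $A'$, and its $(A',A')$ block has trace $k'$. The propagator $M$ of this phase therefore satisfies

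$$M_{\mathcal V\setminus A',\,A'}=0,\qquad\det M_{A'A'}=e^{k'T/2}.$$

During $[T/2,T]$, run the gates, shifted by $T/2$, with $\kappa'_{v_iu_i}=-1$ during gate $i$ and all other weights zero. Then

$$(Q_i)_{v_iu_i}=1-e^{-|I_i|}\ge\frac{2y_i}{1+2y_i}\ge y_i .$$

With $Q=Q_\nu\cdots Q_1$, we have $(QM)_{B'A'}=Q_{B'A'}M_{A'A'}$. By (9) and Lemma B.2,

$$\mathrm{Cap}_\Gamma\ge k'(\Gamma+T/2)+\sum_i\ln y_i\ge(1-\delta)F(T_0,\Gamma+T/2).$$

In both phases, each node has at most one nonzero weight at any time. $\square$

### B.6 Proof of Theorem 6

Take the gates of (14). Their intervals are dyadic with lengths in $[1/n,2]$, so they correspond to distinct variables $\xi_{v_iu_i,I_i}$ in (7).

For $T\ge6000\Lambda_k$, the minor $\det J_{B'A'}(T)$ is an entire function of finitely many variables $\xi$. Its log-modulus is subharmonic in each of them. Its expectation is therefore at least the expectation obtained by setting every non-gate variable to zero.

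After this substitution $J=e^TQ_\nu\cdots Q_1$, where $Q_i$ is a shear with

$$|(Q_i)_{v_iu_i}|=\frac{|I_i|^2}{4\Delta}\ge\frac{y_i^2}\Delta\ge y_i^{\,2+\log_2\Delta}.$$

Property 4 and (14) give, for a large enough absolute constant $C$,

$$\mathbb E\ln|\det J_{B'A'}|\ge k'\big(T-4(2+\log_2\Delta)\Lambda_k\big)\ge\frac{k'T}2\ge\frac{kT}4 .$$

Every singular value of $J_{BA}$ is at most $e^{2T}$. So $\ln|\det J_{B'A'}|$ is at most $2T$ times the number of singular values of $J_{BA}$ above 1. Taking expectations completes the proof. $\square$

### B.7 Proof of Proposition 7

Let $\tau=n^{-2}$. A generator with a single off-diagonal entry $a\in[-1,1]$, run for time $\tau$, adds $a\tau$ times one coordinate to another. Handle the $n^2$ ordered pairs $(u,v)$ one after another. For a shortest path $u=w_0,\dots,w_r=v$, do the following.

1. Add $\tau x_u$ to $z_{w_0}$. Then, for $i=1,\dots,r$, add $\tau z_{w_{i-1}}$ to $z_{w_i}$.
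2. Add $\tau\cdot\tau^{D-r}M_{vu}\,z_v$ to $y_v$.
3. Undo the operations of the first step in reverse order.

This restores $z=0$ and adds $\tau^{D+2}M_{vu}x_u$ to $y_v$, in time at most $(2D+3)\tau$. After total time at most $2D+3$ we have $y=\tau^{D+2}Mx$. Running $\partial_ty=y$ for time $2(D+2)\ln n$ gives $y=Mx$. $\square$

## C Future Direction

Our capacity lets the network choose where in $B$ each feature arrives. When every source has a prescribed target, Theorem 1 and Proposition 7 determine the optimal depth only in the worst case. A formula valid on every graph would be a multicommodity version of (6), and we have not proved one. It also remains open whether weights generated by the Forman or Ollivier curvature of the evolving features, or weights found by training, come close to the capacity (4).
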